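\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,amscd}
\newtheorem{Theorem}{Theorem}
\newcommand{\lu}{\overleftarrow{u}}
\newcommand{\LU}{\overleftarrow{U}}

\begin{document}

\title{A Short Proof of the Causal Embedding Theorem\\ through a Factorization of its Observable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Causal Embedding Theorem of Manjunath, de Clercq and Steynberg. Each of its two hypotheses makes a continuous map on a compact space injective, and so provides a change of coordinates. In these coordinates the observable of the theorem is a projection, and the conclusions can be read off. The proof includes the existence and continuity of the universal semi-conjugacy, which the original proof imports. It covers discontinuous and non-invertible systems, and uses no metric, attractor or set-valued map.
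\end{abstract}

\section{Introduction}

A model learnt from measurements can reproduce a deterministic system only if the measured quantities retain its dynamics. The delay coordinates of Takens \cite{Takens} are the classical quantities of this kind. Reservoir computing \cite{Jaeger} uses instead the states of an auxiliary system that is driven by the data, and one then has to ask what these states retain.

Manjunath, de Clercq and Steynberg \cite[Theorem 1]{MCS} gave an answer that needs no genericity assumption. Suppose that each input sequence produces exactly one state sequence, and that two successive states determine the input applied between them. Drive the system with the orbits of a surjective map $T$. Their Causal Embedding Theorem says that the pairs of successive states form a factor of the inverse-limit system of $T$, and a conjugate copy of it when $T$ is a homeomorphism. The factor map $H_2$ is the same for every $T$.

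The main topological ingredient is that the present state is a continuous function $h$ of the past inputs. The proof in \cite{MCS} takes this from Manjunath \cite{M22}. There one forms the nested intersection of the images of the state space, identifies it with the states of solutions (Lemma 1), proves by a covering argument that it is an upper semicontinuous set-valued function of the input (Lemma 2), deduces continuity in the single-valued case (Remark 2), and arrives at $h$ (Lemma 5). To this, \cite{MCS} adds a separate theorem constructing the dynamics on pairs, a check of the commutative diagram, and an injectivity argument.

The continuity of $h$ goes back to Jaeger \cite{Jaeger} and Manjunath \cite{M20}. Ortega and Rossmannek \cite[Section 2.2]{OR1} obtain it in greater generality, as hemi-continuity of the fibres of the set of input--solution pairs, from results on abstract dynamical systems. In \cite{OR2} they shorten the proofs of several related forgetting properties. Grigoryeva, Louw and Ortega \cite[Section 3.2]{GLO} revisit causal embedding itself, for invertible systems only.

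We replace the chain of arguments in \cite{M22,MCS} by the factorization
\begin{equation}\label{eq_factor}
H_2:\ \{\text{input histories}\}\xrightarrow{\ p^{-1}\ }\{\text{input--state histories}\}\xrightarrow{\ \text{last term}\ }U\times X\xrightarrow{\ e\ }X\times X,
\end{equation}
where $U$ and $X$ are the spaces of inputs and states. The map $p$ deletes the states, and $e$ sends an input and a state to that state and its successor. The first hypothesis makes $p$ bijective and the second makes $e$ injective. Both maps have compact domains, so both have continuous inverses. This is the only use of compactness, and it takes place before $T$ is chosen.

The ingredients are not new. Deducing continuous dependence from uniqueness and compactness is the classical closed graph argument. The space of input--state histories appears in \cite{OR1,OR2}. The skew product used below is standard in the theory of forced systems (see \cite{Stark} and \cite[Section 2.1]{OR1}). The idea of recovering the last input from two states, and from it the next state or the whole past, belongs to \cite{MCS}. Our contribution is the arrangement \eqref{eq_factor}, in which one elementary fact, applied to each hypothesis, gives the theorem together with the results it rested on.

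\section{Stating the Two Conditions on a Reservoir}

We keep the terminology of \cite{MCS}. Let $U$ and $X$ be nonempty compact metric spaces. A \emph{driven system} is a continuous map $g:U\times X\to X$. An \emph{input} is a sequence $\bar u=\{u_n\}_{n\in\mathbb Z}$ in $U$, and a \emph{solution} for $\bar u$ is a sequence $\{x_n\}_{n\in\mathbb Z}$ in $X$ such that
\begin{equation}\label{eq_rec}
x_n=g(u_{n-1},x_{n-1})
\end{equation}
for all $n$. We write $X_U$ for the set of states that occur in some solution. The system has the \emph{unique solution property} (USP) if every input has exactly one solution. It is \emph{state-input invertible} (SI-invertible) if $g(\cdot,x)$ is injective for every $x$, that is, if the map
\[
e:U\times X\to X\times X,\qquad e(u,x):=(x,g(u,x)),
\]
is injective. In that case $e^{-1}$ denotes its inverse on $e(U\times X)$.

\medskip\noindent{\bf Example.} Let $U\subset\mathbb R^N$ be compact, let $X=[-1,1]^N$, and let $g(u,x)=\tanh(Au+Bx)$, with $\tanh$ acting on each component. This network is SI-invertible when the matrix $A$ is invertible, and it has the USP when $\|B\|<1$ (see \cite{Jaeger,MCS}).

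\medskip
Let $\LU$ be the space of sequences $\lu=(\ldots,u_{-2},u_{-1})$ in $U$, with the product topology. The map $r:\LU\to\LU$ removes the last term, and $\sigma_v:\LU\to\LU$ appends the term $v\in U$. The \emph{history} of an input $\bar u$ before time $n$ is $\lu^{n}:=(\ldots,u_{n-2},u_{n-1})\in\LU$. Following \cite{M22}, a \emph{universal semi-conjugacy} is a continuous surjection $h:\LU\to X_U$ such that
\begin{equation}\label{eq_usc}
h(\sigma_v\lu)=g(v,h(\lu))\qquad\text{for all } v\in U,\ \lu\in\LU .
\end{equation}
We do not assume that such a map exists.

The proofs quote two facts from general topology \cite[Theorems 26.2, 37.3 and 26.6]{Munkres}. A closed subset of a product of compact spaces is compact. A continuous injection of a compact space into a Hausdorff space is an \emph{embedding}, that is, a homeomorphism onto its image.

\section{Embedding the Inverse-limit System through a Factorization}

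As in \cite{MCS}, a \emph{dynamical system} $(U,T)$ is given by a surjection $T:U\to U$, which may be discontinuous. An \emph{orbit} is an input with $u_{n+1}=Tu_n$ for all $n\in\mathbb Z$. The \emph{inverse-limit system} is
\[
\widehat U_T:=\{\lu\in\LU: u_n=Tu_{n-1}\text{ for all } n<0\},\qquad
\widehat T\lu:=(\ldots,u_{-2},u_{-1},Tu_{-1}).
\]
Each point of $\widehat U_T$ continues to an orbit by iterating $T$. Thus $\widehat U_T$ consists of the histories $\lu^n$ of orbits, and $\widehat T\lu^n=\lu^{n+1}$. The \emph{induced system} on pairs of states is
\begin{gather*}
Y_T:=\{(x_{n-1},x_n): n\in\mathbb Z,\ \{x_k\}\text{ is a solution for an orbit of }T\}\subset X_U\times X_U,\\
G_T:(x_{n-1},x_n)\mapsto(x_n,x_{n+1}).
\end{gather*}
That this rule defines a map is part of what we prove. A \emph{semi-conjugacy} between two systems is a continuous surjection that intertwines their maps, and its target is called a \emph{factor}. A \emph{conjugacy} is a semi-conjugacy that is a homeomorphism.

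\begin{Theorem}[Causal Embedding Theorem \cite{MCS}]\label{Thm_CET}
Suppose that the driven system $g$ has the USP and is SI-invertible. Then it has exactly one universal semi-conjugacy $h$. Put $H_2(\lu):=(h(r\lu),h(\lu))$. For every dynamical system $(U,T)$, the rule $G_T$ defines a map of $Y_T$ onto itself, and $H_2$ restricts to a semi-conjugacy from $(\widehat U_T,\widehat T)$ onto $(Y_T,G_T)$:
\begin{equation}\label{eq_diagram}
\begin{CD}
\widehat U_T @>{\widehat T}>> \widehat U_T\\
@V{H_2}VV @VV{H_2}V\\
Y_T @>{G_T}>> Y_T.
\end{CD}
\end{equation}
If $T$ is a homeomorphism, this restriction embeds $\widehat U_T$ in $X_U\times X_U$ and is a conjugacy.
\end{Theorem}

\noindent{\bf Proof.} \emph{The factorization.} Let $K$ be the set of sequences $\{(u_n,x_n)\}_{n<0}$ in $U\times X$ that satisfy \eqref{eq_rec} for all $n<0$. Since $g$ is continuous, $K$ is closed in the product topology, hence compact. The continuous map $p:K\to\LU$ that deletes the states is bijective. Indeed, continue $\lu$ in any way to an input $\bar u$. The solution for $\bar u$ gives a point of $K$ above $\lu$. Any such point extends to a solution for $\bar u$ by running \eqref{eq_rec} forward, so by the USP there is no other.

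Thus $p$ and $e$ are continuous injections of compact spaces, and $p^{-1}$ and $e^{-1}$ are continuous. Let $q(\lu)\in U\times X$ be the last term of $p^{-1}(\lu)$, and let $h:=g\circ q$. Both maps are continuous. If $\{x_k\}$ is the solution for an input $\bar u$, the pairs $(u_k,x_k)$ with $k<n$ form the point of $K$ above $\lu^n$. Hence
\begin{equation}\label{eq_key}
q(\lu^n)=(u_{n-1},x_{n-1}),\qquad h(\lu^n)=x_n,\qquad H_2(\lu^n)=(x_{n-1},x_n).
\end{equation}
Every $\lu$ is the history $\lu^0$ of an input, whose term $u_0=v$ can be chosen freely. So \eqref{eq_key} shows that $h$ maps onto $X_U$, that it satisfies \eqref{eq_usc}, and that $H_2=e\circ q$. In particular $H_2$ is continuous. If $h'$ also satisfies \eqref{eq_usc}, then $\{h'(\lu^n)\}$ is a solution for $\bar u$, so $h'=h$ by the USP.

\emph{The semi-conjugacy.} Let $S_T(u,x):=(Tu,g(u,x))$ be the skew product on $U\times X$. Along an orbit of $T$ and its solution,
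\[
(x_{n-1},x_n)\overset{e^{-1}}{\longmapsto}(u_{n-1},x_{n-1})\overset{S_T}{\longmapsto}(u_n,x_n)\overset{e}{\longmapsto}(x_n,x_{n+1}).
\]
So $G_T$ is well defined, being the restriction of $e\circ S_T\circ e^{-1}$ to $Y_T$. Its image is $Y_T$ because $n$ ranges over $\mathbb Z$. The last identity in \eqref{eq_key}, applied to orbits, says that $H_2(\widehat U_T)=Y_T$ and that \eqref{eq_diagram} commutes.

\emph{The conjugacy.} Let $\rho$ be the first coordinate of $e^{-1}$. It is continuous, and $\rho(H_2(\lu))=u_{-1}$. If $T$ is a homeomorphism, then
\[
y\mapsto\big(\ldots,T^{-2}\rho(y),\,T^{-1}\rho(y),\,\rho(y)\big)
\]
is therefore a continuous inverse of the surjection $H_2:\widehat U_T\to Y_T$. $\blacksquare$

\medskip
The metrics were never used, so the theorem holds for compact Hausdorff spaces $U$ and $X$. The sets $\widehat U_T$ and $Y_T$ can fail to be compact when $T$ is discontinuous. This does no harm, since compactness was applied only to $K$ and $U\times X$.

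\section{Forecasting due to the Factorization}

Forecasting in \cite{MCS} is done by learning the readout $\Gamma:(x_{n-1},x_n)\mapsto u_n$ on $Y_T$. The maps constructed above give a formula for it. They also show exactly what $H_2$ forgets when $T$ is not invertible. Nothing in this section is needed for Theorem~\ref{Thm_CET}.

\begin{Theorem}\label{Thm_extra}
Let $g$ be SI-invertible and let $(U,T)$ be a dynamical system.
\begin{enumerate}
\item[(i)] The map $\rho$ is a semi-conjugacy from $(Y_T,G_T)$ onto $(U,T)$, and $\Gamma=T\circ\rho$. If $T$ is continuous, then so are $G_T$ and $\Gamma$.
\item[(ii)] If $g$ also has the USP, then $(\widehat U_T,\widehat T)$ is conjugate to the inverse-limit system of $(Y_T,G_T)$, by a conjugacy whose last term is $H_2$.
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof.} (i) The continuity of $e^{-1}$ and the formula $G_T=e\circ S_T\circ e^{-1}$ were obtained without the USP. Along an orbit and a solution for it, $\rho(x_{n-1},x_n)=u_{n-1}$. This gives $\rho\circ G_T=T\circ\rho=\Gamma$, and the continuity claims follow from these formulas. Since $T$ is surjective, every point of $U$ lies on an orbit, so $\rho$ is onto provided that every input has a solution. The sequences in $X^{\mathbb Z}$ that satisfy \eqref{eq_rec} for $n>-m$ form a nonempty compact set which decreases with $m$, and any point of the intersection is a solution.

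(ii) Let $J(\lu)$ be the result of applying $e$ to every term of $p^{-1}(\lu)$. Then $J$ is an embedding, because $p^{-1}$ and $e$ are, and its last term is $e\circ q=H_2$. For an orbit and its solution,
\[
J(\lu^n)=\big(\ldots,(x_{n-2},x_{n-1}),(x_{n-1},x_n)\big).
\]
So $J$ maps $\widehat U_T$ into the inverse-limit space of $G_T$ and intertwines the two systems. Conversely, $e^{-1}$ turns a left-infinite orbit of $G_T$ into a left-infinite orbit of $S_T$, which is a point of $K$ above $\widehat U_T$. Hence $J$ maps $\widehat U_T$ onto that space. $\blacksquare$

\medskip
The existence of $G_T$ and $\Gamma$ in (i) is \cite[Theorem 2]{MCS}. The map $J$ in (ii) is the causal mapping of \cite{M22}, written in pairs of states.

\medskip\noindent{\bf When $T$ is not invertible.} The last assertion of Theorem~\ref{Thm_CET} can then fail. Take $X=U$ and $g(u,x)=u$. This system has the USP and is SI-invertible, and $H_2(\lu)=(u_{-2},u_{-1})$. If $Ta=Tb$ with $a\ne b$, then points of $\widehat U_T$ ending in $(a,Ta,T^2a)$ and in $(b,Tb,T^2b)$ have the same image under $H_2$.

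\section{Conclusions}

The two hypotheses of the Causal Embedding Theorem play parallel roles. The USP identifies a history of inputs with a history of input--state pairs, and SI-invertibility identifies an input--state pair with two successive states. Compactness makes both identifications homeomorphisms. Under them, $H_2$ becomes the projection onto the last term and $G_T$ becomes the skew product of $T$ and $g$. Neither identification involves $T$, which explains why a single observable serves every dynamical system on the input space.

\end{document}
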